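# SELF-ADAPTIVE PROJECTION ALGORITHMS AND THE OPTIMAL NORM-FREE RATE FOR THE SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive algorithms for the split equality problem (SEP) run without the norms of the operators, but their speed still depends on those norms. We replace the norms by the modulus of continuity $\omega$ of the coupling operator on the constraint set. For a consistent SEP in Hilbert spaces, we give a self-adaptive projection algorithm whose $n$-th averaged iterate has residual at most $3\omega(R/\sqrt n)/\sqrt n$. Here $R$ bounds both the initial distance to the solution set and a starting parameter $\gamma$. The algorithm knows neither $\omega$ nor $R$, and it uses fewer than $2n$ operator products and at most $9n+7\ln(R/\gamma)$ projections. For every modulus, this rate is optimal up to an absolute constant in sufficiently high dimension, even among randomized methods that know the constraint sets completely. We also give a strongly convergent version, a relaxed version based on half-spaces, and an algorithm for inconsistent problems with known bounds on the diameters of the sets.

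**Key Words and Phrases:** Split equality problem, self-adaptive projection algorithm, modulus of continuity, optimal rate, randomized lower bound.

**2020 Mathematics Subject Classification:** 47J25, 65K05, 90C25, 90C60.

## 1. Introduction

The split equality problem (SEP) of Moudafi [14] describes two constrained systems that have to agree through linear observations. It arises in domain decomposition, in games and in radiation therapy planning. Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty, closed and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. The task is to find

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

We write $H=H_1\times H_2$, $z=(x,y)$, $\Omega=C\times Q$ and $Tz=Ax-By$. The solution set is $\Gamma=\Omega\cap\ker T$, and $\|Tz\|$ is the *residual* of $z$. A *product* is one application of $A$ and $B$, or one application of $A^*$ and $B^*$.

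The stepsizes of Moudafi's algorithm are computed from $\|A\|$ and $\|B\|$. To avoid these norms, Dong and He [8], following Qu and Xiu [17], proposed the iteration

$$u_k=P_\Omega(z_k-\tau_kT^*Tz_k),\qquad z_{k+1}=P_\Omega(z_k-\tau_kT^*Tu_k), \tag{1.2}$$

where $\tau_k$ is reduced until $\tau_k\|T^*T(z_k-u_k)\|\le\mu\|z_k-u_k\|$ for a fixed $\mu\in(0,1)$. They proved weak convergence of (1.2) and of a relaxed version that uses the half-spaces of Fukushima [10].

This removes the norms from the implementation, but not from the running time. The iteration (1.2) can be arbitrarily slow because $T$ is large in a direction in which no feasible point can move (Example 3.1). So it is natural to ask how fast the SEP can be solved when the norms are arbitrarily large, and what quantity then takes their place.

Two classical estimates bear on this question. Let $R$ bound the initial distance to $\Gamma$. Accelerated projection methods [3] reach a residual $O(\|T\|R/n)$ in $n$ steps. If $\Omega$ is bounded, the Frank–Wolfe method [9, 12] reaches $O(\operatorname{diam}T(\Omega)/\sqrt n)$, which involves no norm. We show that these are the two extreme cases of one law. Put

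$$\omega(t)=\sup\{\|Tz-Tz'\|:\ z,z'\in\Omega,\ \|z-z'\|\le t\},\qquad t>0. \tag{1.3}$$

Over consistent problems of unrestricted dimension with prescribed bounds $\omega$ and $R$, the best worst-case residual after $n$ products is, up to absolute constants,

$$\frac1{\sqrt n}\,\omega\Big(\frac R{\sqrt n}\Big) \tag{1.4}$$

(Corollary 6.1). Since $\omega(t)\le\min\{\|T\|t,\operatorname{diam}T(\Omega)\}$, the order (1.4) is never worse than either classical estimate. It can be better than both by a power of $n$ (Example 3.2). A single self-adaptive algorithm attains it for all $\omega$ at once. Apart from an additive logarithmic term, its search needs a bounded number of projections per step on average.

The closest upper bounds that we know are those for universal methods [16], accelerated level methods [6, 13] and parameter-free gradient sliding [20]. They are stated in terms of Lipschitz or Hölder constants of gradients. If $\omega(t)=O(t^\theta)$ with $\frac12\le\theta<1$, the analysis of [16] gives the residual $O(n^{-(3\theta-1)/2})$, whereas (1.4) is $O(n^{-(1+\theta)/2})$. We share with the level methods the device of bounding the sum of the squared steps. Those methods, however, project onto $\Omega$ cut by half-spaces, while our main algorithm uses only $P_C$ and $P_Q$. The idea of measuring an operator only on relevant directions also underlies the restricted smoothness of [1].

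As for lower bounds, the linear case goes back to Nemirovsky [15], and randomized lower bounds for linear systems are proved in [7]. The Frank–Wolfe rate is optimal among methods that access the set by linear minimization [12]. It is also nearly optimal for general, nonquadratic, smooth functions on a cube [11]. Our lower bound holds for every modulus and for a least-squares objective, and it places no restriction on access to the sets.

Section 2 contains the basic estimates. Section 3 presents the main algorithm and its strongly convergent version. Sections 4 and 5 treat half-space relaxations and inconsistent problems, and Section 6 proves the lower bound.

## 2. Preliminaries

We write $a^+=\max\{a,0\}$, and for a sequence $(z_k)$ we put $\bar z_n=\frac1n\sum_{k=0}^{n-1}z_k$. The first lemma is the usual characterization of the metric projection.

**Lemma 2.1.** *Let $K$ be a nonempty closed convex subset of a Hilbert space. A point $u\in K$ equals $P_Kw$ if and only if $\langle w-u,z'-u\rangle\le0$ for all $z'\in K$. In particular, if $u=P_K(z-\tau g)$ and $z'\in K$, then*

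$$\|u-z'\|^2+\|u-z\|^2-\|z-z'\|^2\le2\tau\langle g,z'-u\rangle. \tag{2.1}$$

For a bounded linear operator $S$ and a nonempty convex set $K$, define $\omega_{S,K}$ as in (1.3). Thus $\omega=\omega_{T,\Omega}$. With $\omega_A=\omega_{A,C}$ and $\omega_B=\omega_{B,Q}$ we have

$$\max\{\omega_A,\omega_B\}\le\omega\le\omega_A+\omega_B.$$

**Lemma 2.2.** *The function $\omega_{S,K}(t)$ is nondecreasing and $\omega_{S,K}(t)/t$ is nonincreasing. For $u,u'\in K$ and $t>0$,*

$$\|Su-Su'\|^2\le\omega_{S,K}(t)^2\max\{1,\|u-u'\|^2/t^2\}. \tag{2.2}$$

*Proof.* The first assertion is clear. Let $\lambda\ge1$ and $\|u-u'\|\le\lambda t$. The point $u+(u'-u)/\lambda$ lies in $K$ within distance $t$ of $u$. Hence $\|Su-Su'\|\le\lambda\,\omega_{S,K}(t)$, which gives the other two assertions. □

The next lemma shows that one linear inequality per step makes the residuals cancel in the average. The extrapolated vector $p_k$ in it is the one familiar from primal-dual methods [5].

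**Lemma 2.3.** *Let $K\subset H$ be convex, let $z_0,\dots,z_{n-1},z^*\in K$ with $Tz^*=0$, and let $R>0$. Put*

$$r_k=Tz_k,\qquad v_k=r_0+\dots+r_k,\qquad p_k=v_k+r_k. \tag{2.3}$$

*Suppose that*

$$\langle p_k,r_{k+1}\rangle\le\tfrac13\langle p_k,r_k\rangle^+\qquad(0\le k\le n-2) \tag{2.4}$$

*and that $\|z_0-z^*\|^2+\sum_{k=0}^{n-2}\|z_{k+1}-z_k\|^2\le5R^2$. Then*

$$\|T\bar z_n\|\le\frac3{\sqrt n}\,\omega_{T,K}\Big(\frac R{\sqrt n}\Big).$$

*Proof.* Let $v_{-1}=0$ and $e_k=\|v_k\|^2-\|v_{k-1}\|^2$. Expanding the squares gives

$$2\langle p_k,r_k\rangle=e_k+3\|r_k\|^2,\qquad e_{k+1}=2\langle p_k,r_{k+1}\rangle-\|r_k\|^2+\|r_{k+1}-r_k\|^2.$$

By (2.4) and the first identity, $2\langle p_k,r_{k+1}\rangle\le\frac13e_k^++\|r_k\|^2$. The second identity then yields

$$e_{k+1}^+\le\tfrac13e_k^++\|r_{k+1}-r_k\|^2.$$

We sum over $k$ and use $e_0=\|r_0\|^2$ to obtain

$$\|v_{n-1}\|^2\le\sum_{k=0}^{n-1}e_k^+\le\frac32\Big(\|T(z_0-z^*)\|^2+\sum_{k=0}^{n-2}\|T(z_{k+1}-z_k)\|^2\Big).$$

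Apply (2.2) with $t=R/\sqrt n$ to each of the $n$ terms in the bracket, bounding the maximum by the sum. This gives $\|v_{n-1}\|^2\le\frac32(n+5n)\,\omega_{T,K}(t)^2$. Since $T\bar z_n=v_{n-1}/n$, the lemma follows. □

We also need a standard ergodic form of Opial's argument.

**Lemma 2.4.** *Let $(z_k)$ be bounded, and let $(b_k)$ be a real sequence such that $\|z_k-z\|^2+b_k$ converges for every $z\in\Gamma$. If all weak cluster points of $(\bar z_n)$ lie in $\Gamma$, then $(\bar z_n)$ converges weakly to a point of $\Gamma$.*

*Proof.* Let $z,z'$ be weak cluster points of $(\bar z_n)$. Subtracting the two convergent sequences shows that $\langle z_k,z-z'\rangle$ converges. Hence so does $\langle\bar z_n,z-z'\rangle$. Its limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. □

## 3. A self-adaptive projection algorithm

In Sections 3 and 4 we assume that $\Gamma\ne\emptyset$.

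To use Lemma 2.3 we must enforce (2.4) while keeping the steps square summable. Our search increases the stepsize until (2.4) holds. If the first trial is already too long, the new iterate may move away from $\Gamma$. An auxiliary number $\beta_k$ pays for this loss, and it also determines where the next search begins.

**Algorithm 3.1.** *Choose $\gamma>0$ and $z_0\in\Omega$, and set $\beta_0=\gamma^2$. For $k=0,1,2,\dots$, compute $r_k,v_k,p_k$ by (2.3) and put*

$$g_k=T^*p_k=(A^*p_k,-B^*p_k),\qquad \ell_k=\langle p_k,r_k\rangle=\langle g_k,z_k\rangle.$$

*If $\ell_k\le0$, set $z_{k+1}=z_k$ and $\beta_{k+1}=\beta_k$. Otherwise let $u_{-1}=z_k$ and*

$$\tau_i=\Big(\frac43\Big)^i\frac{\beta_k}{\ell_k},\qquad u_i=P_\Omega(z_k-\tau_ig_k)\qquad(i\ge0),$$

*and let $i_k$ be the first $i\ge0$ with*

$$\langle g_k,u_i\rangle\le\ell_k/3. \tag{3.1}$$

*Let $z_{k+1}$ be the point of the segment $[u_{i_k-1},u_{i_k}]$ at which $\langle g_k,\cdot\rangle=\ell_k/3$, and set $\beta_{k+1}=\tau_{i_k}\ell_k/9$.*

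Each trial costs one projection onto $\Omega$, that is, one onto $C$ and one onto $Q$. It costs no product.

**Lemma 3.1.** *The search (3.1) terminates, and for every $z^*\in\Gamma$,*

$$\|z_{k+1}-z^*\|^2+\|z_{k+1}-z_k\|^2+\tfrac32\beta_{k+1}\le\|z_k-z^*\|^2+\tfrac32\beta_k. \tag{3.2}$$

*Proof.* By induction $z_k\in\Omega$. We may assume that $\ell=\ell_k>0$, and we write $g=g_k$. Consider the convex function

$$\Psi(u)=\|u-z^*\|^2+\|u-z_k\|^2-\|z_k-z^*\|^2.$$

Put $\tau_{-1}=0$ and note that $\langle g,z^*\rangle=0$. Inequality (2.1), first with $z'=z^*$ and then with $z'=z_k$, gives

$$\Psi(u_i)\le-2\tau_i\langle g,u_i\rangle,\qquad\langle g,u_i\rangle\le\ell\qquad(i\ge-1). \tag{3.3}$$

If (3.1) fails at $i$, then $\frac23\tau_i\ell\le-\Psi(u_i)\le\|z_k-z^*\|^2$. Since $\tau_i\to\infty$, the search terminates.

Let $i=i_k$. We have $\langle g,u_{i-1}\rangle>\ell/3\ge\langle g,u_i\rangle$, so $z_{k+1}=(1-s)u_{i-1}+su_i$ for a unique $s\in(0,1]$. By convexity and (3.3),

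$$\begin{aligned}
\Psi(z_{k+1})&\le-2(1-s)\tau_{i-1}\langle g,u_{i-1}\rangle-2s\tau_i\langle g,u_i\rangle\\
&=-\tfrac23\tau_i\ell+2(\tau_i-\tau_{i-1})(1-s)\langle g,u_{i-1}\rangle\\
&\le-\tfrac23\tau_i\ell+2(\tau_i-\tau_{i-1})\ell.
\end{aligned}$$

If $i=0$, the last expression equals $\frac43\beta_k=\frac32(\beta_k-\beta_{k+1})$. If $i\ge1$, it equals $-\frac16\tau_i\ell=-\frac32\beta_{k+1}$. In both cases (3.2) follows. □

**Theorem 3.1.** *Assume that $\Gamma\neq\emptyset$, let $(z_k)$ be generated by Algorithm 3.1, and let $R\ge\max\{\gamma,\operatorname{dist}(z_0,\Gamma)\}$. Then:*

(i) *For every $n\ge1$, the point $\bar z_n=(\bar x_n,\bar y_n)$ lies in $C\times Q$ and*

$$\|A\bar x_n-B\bar y_n\|\le\frac3{\sqrt n}\,\omega\Big(\frac R{\sqrt n}\Big).$$

(ii) *Computing $\bar z_n$ takes $2(n-1)$ products and at most $9n+7\ln(R/\gamma)$ projections onto $\Omega$.*

(iii) *The sequence $(\bar z_n)$ converges weakly to a solution of (1.1).*

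*Proof.* Take $z^*=P_\Gamma z_0$. Summing (3.2) gives

$$\sum_{k=0}^{n-2}\|z_{k+1}-z_k\|^2+\tfrac32\beta_{n-1}\le\tfrac52R^2. \tag{3.4}$$

Condition (2.4) holds by construction. So (i) follows from Lemma 2.3 with $K=\Omega$.

The point $\bar z_n$ requires $n-1$ iterations, each with two products. An iteration with $\ell_k>0$ makes $i_k+1$ projections and multiplies $\beta_k$ by $(4/3)^{i_k}/9$. The other iterations make no projection and leave $\beta_k$ unchanged. If $I$ is the sum of the numbers $i_k$, then (3.4) gives

$$(4/3)^I\le9^{n-1}\beta_{n-1}/\gamma^2\le9^nR^2/\gamma^2.$$

Hence $I\le8n+7\ln(R/\gamma)$, which proves (ii).

By (3.2), $(z_k)$ is bounded and $\|z_k-z\|^2+\frac32\beta_k$ converges for each $z\in\Gamma$. By (i), $T\bar z_n\to0$. Since $\Omega$ is weakly closed and $T$ is weakly continuous, all weak cluster points of $(\bar z_n)$ lie in $\Gamma$. Lemma 2.4 gives (iii). □

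**Remark 3.1.** A small $\gamma$ costs only the additive logarithm in (ii). If $r_0\ne0$, the computable choice $\gamma=\|r_0\|^2/\|T^*r_0\|$ is at most $\operatorname{dist}(z_0,\Gamma)$, because $\|r_0\|^2=\langle T^*r_0,z_0-z^*\rangle$. With this choice the theorem holds for $R=\operatorname{dist}(z_0,\Gamma)$.

Strong convergence can be obtained at the same rate by restarting and using Haugazeau's construction (see [2]).

**Algorithm 3.2.** *Choose $\gamma>0$ and $z_0\in\Omega$, and set $a_0=z_0$. For $j=0,1,2,\dots$, run Algorithm 3.1 from $P_\Omega a_j$ with parameter $\gamma_j=2^{-j}\gamma$, and let $w_j$ be the average of its first $2^j$ points. Put*

$$\begin{aligned}
U_j&=\{z:\|w_j-z\|^2\le\|a_j-z\|^2+\tfrac32\gamma_j^2\},\\
V_j&=\{z:\langle z_0-a_j,z-a_j\rangle\le0\},
\end{aligned}$$

*and set $a_{j+1}=P_{U_j\cap V_j}z_0$.*

Each of $U_j$ and $V_j$ is given by one linear inequality, so the last projection is explicit.

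**Theorem 3.2.** *Assume that $\Gamma\ne\emptyset$, and let $R\ge\max\{\gamma,\operatorname{dist}(z_0,\Gamma)\}$. The points $w_j\in\Omega$ of Algorithm 3.2 converge strongly to $P_\Gamma z_0$. With $n=2^j$, computing $w_j$ takes fewer than $4n$ products in total, and $\|Tw_j\|\le3\omega(R/\sqrt n)/\sqrt n$.*

*Proof.* Inequality (3.2), the convexity of the squared norm and the nonexpansiveness of $P_\Omega$ show that $\Gamma\subset U_j$. Induction with Lemma 2.1 gives $\Gamma\subset V_j$, so the algorithm is well defined. Let $z^*=P_\Gamma z_0$. Since $z^*$ and $a_{j+1}$ lie in $V_j$,

$$\begin{aligned}
\|a_j-z^*\|^2+\|a_j-z_0\|^2&\le\|z^*-z_0\|^2,\\
\|a_j-a_{j+1}\|^2+\|a_j-z_0\|^2&\le\|a_{j+1}-z_0\|^2.
\end{aligned} \tag{3.5}$$

The first inequality gives $\|P_\Omega a_j-z^*\|\le R$. The residual bound and the count of products therefore follow from Theorem 3.1.

By (3.5), $a_{j+1}-a_j\to0$. Since $a_{j+1}\in U_j$, also $w_j-a_{j+1}\to0$. Thus every weak cluster point of $(a_j)$ lies in $\Gamma$. By (3.5) it is no farther from $z_0$ than $z^*$ is, so it equals $z^*$. Hence $a_j\rightharpoonup z^*$ and $\liminf\|a_j-z_0\|\ge\|z^*-z_0\|$. The first inequality in (3.5) now gives $a_j\to z^*$, and so $w_j\to z^*$. □

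We close the section with three examples.

**Example 3.1.** The iteration (1.2) has no convergence rate in terms of $\omega$ and $R$. Let $C=[0,1]\times\{0\}$, $Q=\{0\}\subset\mathbb R$, $A(x_1,x_2)=x_1+Lx_2$ with $L>1$, and $B=I$. Start at $z_0=(1,0,0)$. For every $L$ we have $\omega(t)=\min\{t,1\}$ and $\operatorname{dist}(z_0,\Gamma)=1$. The search in (1.2) forces $\tau_k\sqrt{2+L^2}\le\mu$. Hence $\|Tz_n\|\ge(1-1/L)^n$, and this tends to $1$ as $L\to\infty$.

**Example 3.2.** Let $0<a<s$. Suppose that $C$ and $Q$ are contained in the discrete Sobolev ball $\{x\in\mathbb R^d:\sum j^{2s}x_j^2\le1\}$, and that $\|Ax\|^2,\|Bx\|^2\le\sum j^{2a}x_j^2$ for all $x$. Hölder's inequality gives $\omega_A(t),\omega_B(t)\le2t^{1-a/s}$. For a consistent problem and $\gamma\le3$ we may take $R=3$, and Theorem 3.1 gives the residual $O(n^{-1+a/(2s)})$ uniformly in $d$. The norms can be as large as $d^a$, so the better of the two classical estimates gives only $O(n^{-1/2})$ uniformly in $d$.

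**Example 3.3.** Let $C$ and $Q$ be contained in unit $\ell_1$-balls, as in the problem of finding a common point of two convex hulls. Let $\|A\|_{[n]}$ be the largest spectral norm of a submatrix of $A$ with at most $n$ columns. As in [4], split $x-x'$ into blocks of $n$ coordinates in order of decreasing magnitude. The Euclidean norm of each block after the first is at most $n^{-1/2}$ times the $\ell_1$-norm of the preceding block. Hence $\omega_A(t)\le\|A\|_{[n]}(t+2/\sqrt n)$. For a consistent problem and $\gamma\le3$, Theorem 3.1 with $R=3$ gives

$$\|A\bar x_n-B\bar y_n\|\le\frac{15\,(\|A\|_{[n]}+\|B\|_{[n]})}n.$$

So only the norms of $n$-column submatrices matter during the first $n$ steps.

## 4. A relaxed self-adaptive projection algorithm

Now let $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$. We assume that $c$ and $q$ are continuous convex functions whose subdifferentials are bounded on bounded sets. Put $h(x,y)=\max\{c(x),q(y)\}$. As a subgradient of $h$ we use $(\xi,0)$ with $\xi\in\partial c(x)$ if $c(x)\ge q(y)$, and $(0,\eta)$ with $\eta\in\partial q(y)$ otherwise. For $\delta>0$, let $\omega^\delta$ be the modulus of $T$ on the convex set $\{h\le\delta\}$.

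The next algorithm projects only onto intersections of at most three half-spaces. Its inner loop is of the kind used in level methods [13].

**Algorithm 4.1.** *Choose $z_{-1}\in H$ and tolerances $\delta_0\ge\delta_1\ge\dots>0$, and set $g_{-1}=0$. For $k=0,1,2,\dots$, put*

$$E_k=\{z:\langle g_{k-1},z\rangle\le0\},\qquad u_0=P_{E_k}z_{k-1}.$$

*As long as $h(u_i)>\delta_k$, take a subgradient $\zeta_i$ of $h$ at $u_i$, and let $u_{i+1}$ be the projection of $z_{k-1}$ onto*

$$\{z\in E_k:\ \langle z_{k-1}-u_i,z-u_i\rangle\le0,\ \ h(u_i)+\langle\zeta_i,z-u_i\rangle\le0\}. \tag{4.1}$$

*Let $z_k$ be the first $u_i$ with $h(u_i)\le\delta_k$. Compute $p_k$ by (2.3) and set $g_k=T^*p_k$.*

**Theorem 4.1.** *Let $z^*\in\Gamma$ and $\|z_{-1}-z^*\|\le R$ with $R>0$. Let $G>0$ bound the subgradients of $h$ on the closed ball of radius $R$ about $z^*$. Then Algorithm 4.1 is well defined, and*

$$\|T\bar z_n\|\le\frac3{\sqrt n}\,\omega^{\delta_0}\Big(\frac R{\sqrt n}\Big),\qquad h(\bar z_n)\le\frac1n\sum_{k=0}^{n-1}\delta_k. \tag{4.2}$$

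*Computing $\bar z_n$ takes $2(n-1)$ products and at most $n+G^2R^2/\delta_{n-1}^2$ evaluations of $h$ and a subgradient. If $\delta_k\to0$, then $(\bar z_n)$ converges weakly to a solution of (1.1). If $h(\hat z)\le-s<0$ for some $\hat z\in H$, then $\omega^{\delta_0}\le(1+\delta_0/s)\,\omega$.*

*Proof.* We have $\Gamma\subset E_k$. By induction on $i$, Lemma 2.1 and the subgradient inequality show that each set (4.1) contains $\Gamma$. Therefore

$$\|u_i-z\|^2+\|u_i-z_{k-1}\|^2\le\|z_{k-1}-z\|^2\qquad(z\in\Gamma). \tag{4.3}$$

In particular, all the points generated lie within distance $R$ of $z^*$.

The last inequality in (4.1) gives $\|u_{i+1}-u_i\|\ge\delta_k/G$. The inequality before it then gives

$$\|u_{i+1}-z_{k-1}\|^2\ge\|u_i-z_{k-1}\|^2+\delta_k^2/G^2.$$

Together with (4.3), this shows that the inner loop stops, and that it does so after at most $G^2\|z_k-z_{k-1}\|^2/\delta_k^2$ steps. By (4.3),

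$$\sum_{k\ge0}\|z_k-z_{k-1}\|^2\le R^2,$$

and the count of evaluations follows.

Since $z_{k+1}\in E_{k+1}$, condition (2.4) holds. Lemma 2.3 with $K=\{h\le\delta_0\}$ gives the first bound in (4.2), and the convexity of $h$ gives the second. If $\delta_k\to0$, then (4.2) and the weak lower semicontinuity of $h$ place every weak cluster point of $(\bar z_n)$ in $\Gamma$. By (4.3), Lemma 2.4 applies with $b_k=0$.

Finally, the contraction $u\mapsto\hat z+\frac s{s+\delta_0}(u-\hat z)$ maps $\{h\le\delta_0\}$ into $\Omega$. This proves the last assertion. □

The point $\hat z$ need not satisfy $T\hat z=0$, and the algorithm does not use it.

## 5. An algorithm for inconsistent problems

We now allow $\Gamma=\emptyset$ and minimize $f(z)=\varphi(Tz)$ over $\Omega$. Here $\varphi:H_3\to\mathbb R$ is convex with a $1$-Lipschitz gradient, for example $\varphi=\frac12\|\cdot\|^2$. We assume that finite positive bounds $D_1\ge\operatorname{diam}C$ and $D_2\ge\operatorname{diam}Q$ are known.

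The scheme below is the usual accelerated one, with cumulative stepsizes of the kind used in [18]. Each of the two variables has its own stepsize, and there is no search.

**Algorithm 5.1.** *Choose $\varepsilon>0$ and $w_0=z_0=(x_0,y_0)\in\Omega$, and set $X_0=Y_0=\varepsilon^2$. For $k=0,1,2,\dots$, let $\alpha_k=2/(k+2)$ and compute*

$$\begin{aligned}
m_k&=(1-\alpha_k)w_k+\alpha_kz_k,& p_k&=(k+1)\nabla\varphi(Tm_k),\\
x_{k+1}&=P_C\big(x_k-D_1^2X_k^{-1}A^*p_k\big),& X_{k+1}&=X_k+\|A(x_{k+1}-x_k)\|^2,\\
y_{k+1}&=P_Q\big(y_k+D_2^2Y_k^{-1}B^*p_k\big),& Y_{k+1}&=Y_k+\|B(y_{k+1}-y_k)\|^2.
\end{aligned}$$

*Set $z_{k+1}=(x_{k+1},y_{k+1})$ and $w_{k+1}=(1-\alpha_k)w_k+\alpha_kz_{k+1}$.*

**Theorem 5.1.** *Under the assumptions of this section, for every $n\ge1$,*

$$f(w_n)-\min_\Omega f\le\frac{35}n\Big[\omega_A\Big(\frac{D_1}{\sqrt n}\Big)^2+\omega_B\Big(\frac{D_2}{\sqrt n}\Big)^2\Big]+\frac{2\varepsilon^2}{n^2}.$$

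*Proof.* Since $\Omega$ is weakly compact, $f$ has a minimizer $z^*=(x^*,y^*)$ on it. We have $w_{k+1}-m_k=\alpha_k(z_{k+1}-z_k)$. The smoothness and convexity of $\varphi$ therefore give

$$f(w_{k+1})\le(1-\alpha_k)f(w_k)+\alpha_kf(z^*)+\alpha_k\langle\nabla f(m_k),z_{k+1}-z^*\rangle+\tfrac12\alpha_k^2\|T(z_{k+1}-z_k)\|^2.$$

Subtract $f(z^*)$, multiply by $(k+1)(k+2)/2$ and sum over $k<n$. With $d_k=x_{k+1}-x_k$ we obtain

$$\tfrac12n(n+1)\big(f(w_n)-f(z^*)\big)\le\Sigma_x+\Sigma_y,\qquad \Sigma_x=\sum_{k<n}\big(\langle A^*p_k,x_{k+1}-x^*\rangle+2\|Ad_k\|^2\big), \tag{5.1}$$

where $\Sigma_y$ is defined in the same way from $-B$ and $(y_k)$.

By (2.1),

$$\langle A^*p_k,x_{k+1}-x^*\rangle\le\frac{X_k}{2D_1^2}\big(\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2-\|d_k\|^2\big).$$

The sequence $(X_k)$ is nondecreasing and $\|x_k-x^*\|\le D_1$. Summation by parts shows that the first two terms in the bracket contribute at most $X_{n-1}/2$ in total. Hence

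$$\Sigma_x\le\frac{\varepsilon^2}2+\sum_{k<n}\Big(\frac52\|Ad_k\|^2-\frac{X_k\|d_k\|^2}{2D_1^2}\Big).$$

Let $a=\omega_A(D_1/\sqrt n)$. By (2.2),

$$\|Ad_k\|^2\le a^2+na^2\|d_k\|^2/D_1^2\qquad\text{and}\qquad\|Ad_k\|^2\le na^2.$$

By the first bound, each summand with $X_k\ge5na^2$ is at most $\frac52a^2$. The remaining indices form an initial segment, on which $\sum\|Ad_k\|^2\le6na^2$ by the second bound. Thus $\Sigma_x\le\frac12\varepsilon^2+\frac{35}2na^2$. The same argument applies to $\Sigma_y$, and (5.1) gives the result. □

## 6. Optimality of the rate

Call a function $\bar\omega:(0,\infty)\to(0,\infty)$ *admissible* if it is nondecreasing and $\bar\omega(t)/t$ is nonincreasing. By Lemma 2.2, every nonzero modulus (1.3) is admissible.

An *$n$-product method* is given $C$, $Q$ and $z_0$ in full. It makes at most $n$ products at adaptively chosen vectors and returns a point of $\Omega$. It may be randomized and may perform any measurable computation. In particular, projections onto $C$ and $Q$, in any metric, are free.

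**Theorem 6.1.** *Let $\bar\omega$ be admissible, $R>0$ and $n\ge1$. There are Euclidean spaces whose dimension depends only on $n$, a polytope $C$, a ball $Q$, a point $z_0\in C\times Q$ and a multiple $B$ of the identity with the following property. For every $n$-product method there is an operator $A$ such that*

$$\Gamma\ne\emptyset,\qquad\operatorname{dist}(z_0,\Gamma)\le R,\qquad\omega\le\bar\omega,$$

*and the output $\hat z$ satisfies, with probability at least $3/4$,*

$$\|T\hat z\|\ge\frac1{50\sqrt n}\,\bar\omega\Big(\frac R{\sqrt n}\Big).$$

The idea is to hide the classical chain operator [15] along one branch of a tree. The set $C$ contains all the branches, so it gives no information about the hidden one. A small Gaussian matrix masks the part of the chain that has not yet been reached. We control the effect of this mask by the truncated likelihood technique of [19].

*Proof.* **Step 1. A random problem.** Put $d=n+1$, $\nu=1/(4d)$ and $\varrho=\nu\sqrt d=1/(4\sqrt d)$. Let $D$ be a large integer, to be fixed in terms of $n$. Let

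$$H_1=E_1\oplus\dots\oplus E_d,\qquad H_2=H_3=F_1\oplus\dots\oplus F_d,$$

where each summand is a copy of $\mathbb R^D$.

Consider words in the alphabet $\{1,\dots,D\}$. For each word $u$ of length $j-1$, where $1\le j\le d$, choose an orthonormal basis $(a_{ui})_{i=1}^D$ of $E_j$. We require that vectors from different bases of the same $E_j$ have inner products of absolute value at most $\nu$. For independent uniformly random bases, this fails with probability at most $2dD^{2d}e^{-D\nu^2/2}$. So such bases exist when $D$ is large, and we fix them.

For a word $u$ of length $d$, let $\chi_u$ be the sum of the vectors $a_{u'}$ over the nonempty prefixes $u'$ of $u$. Fix a unit vector $f_1\in F_1$ and put

$$C=\operatorname{conv}\big(\{0\}\cup\{\chi_u\}_u\big),\qquad Q=\{y:\|y-f_1\|\le\varrho\},\qquad B=I,\qquad z_0=(0,f_1).$$

Note that $\|x\|\le\sqrt d$ on $C$.

Now choose a uniformly random word $w=w_1\dots w_d$, and write $a_j=a_{w_1\dots w_j}$. For $2\le j\le d$, choose $f_j$ uniformly from the standard basis of $F_j$, and put $f_{d+1}=0$. Let $W$ be a $dD\times dD$ matrix with standard Gaussian entries. All these choices are independent. Define

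$$S_kx=\sum_{j=1}^k\langle a_j,x\rangle(f_j-f_{j+1}),\qquad\sigma=\frac\nu{3\sqrt{dD}},\qquad A=S_d+\sigma W.$$

By the standard bound for the norm of a Gaussian matrix, the event

$$\|\sigma W\|\le\nu \tag{6.1}$$

has probability at least $1-e^{-dD/2}$.

**Step 2. The problem on the event (6.1).** We have $\|S_d\|\le2$ and $S_d\chi_w=f_1$. Hence $A\chi_w\in Q$, so $(\chi_w,A\chi_w)\in\Gamma$ and

$$\operatorname{dist}(z_0,\Gamma)\le(d+\varrho^2)^{1/2}\le2\sqrt n. \tag{6.2}$$

Let $u\ne w$ be a word of length $d$ whose longest common prefix with $w$ has length $i$. Then $\langle a_j,\chi_u\rangle$ equals $1$ for $j\le i$, equals $0$ for $j=i+1$, and has absolute value at most $\nu$ for $j>i+1$. Therefore

$$\|S_d\chi_u-f_1\|\le\|f_{i+1}\|+2\nu\sqrt d\le\tfrac32.$$

The same bound holds at $0$ and at $\chi_w$, so $\operatorname{diam}S_d(C)\le3$. It follows that $\operatorname{diam}T(\Omega)\le3+4\varrho\le4$. Since also $\|T\|\le4$,

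$$\omega(t)\le4\min\{t,1\}. \tag{6.3}$$

Next, for all $x\in H_1$ we have

$$\langle f_1+\dots+f_d,\ S_dx-f_1\rangle=\langle a_d,x\rangle-1.$$

So for $(x,y)\in\Omega$ with $|\langle a_d,x\rangle|\le\frac14$,

$$\|Ax-y\|\ge\frac3{4\sqrt d}-2\varrho=\frac1{4\sqrt d}. \tag{6.4}$$

**Step 3. The method does not find $a_d$.** In this step we do not condition on (6.1). Fix the random seed of the method, and let $(\hat x,\hat y)$ be its output. We claim that if $D$ is large enough in terms of $n$, then

$$\mathbb P\big(|\langle a_d,\hat x\rangle|>\tfrac14\big)\le\tfrac15. \tag{6.5}$$

Since $B$ is known, only products with $A$ and $A^*$ matter. By linearity, we may assume that there are exactly $n$ queries $q_1,\dots,q_n$, and that each is a unit vector orthogonal to the earlier queries to the same operator.

Suppose that $q_k$ is a query to $A$. Let $\Pi_k$ be the orthogonal projection onto the complement of the earlier queries to $A^*$. The vector $(I-\Pi_k)Aq_k$ is determined by the earlier answers, so the new information is $\Pi_kAq_k$. We call it the $k$-th *observation*. For a query to $A^*$, exchange the roles of $A$ and $A^*$, and replace the operators below by their adjoints.

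Put $\theta_j=(w_j,f_{j+1})$ and $\theta=(\theta_1,\dots,\theta_d)$. Given $\theta$ and the earlier observations, the block of $W$ between the orthogonal complements of the two families of earlier queries is still standard Gaussian. This follows by induction from rotation invariance, because each observation exposes one row or column of that block. So the conditional law of the $k$-th observation is $N(\Pi_kS_dq_k,\sigma^2\Pi_k)$.

Define a second law $\mathbb P_0$ for $\theta$ and the observations. Under $\mathbb P_0$, the law of $\theta$ is unchanged, and the $k$-th observation is $\Pi_k(S_kq_k+\sigma\zeta_k)$, where the $\zeta_k$ are independent standard Gaussian vectors, independent of $\theta$. The operator $S_k$ depends only on $\theta_1,\dots,\theta_k$. Hence, under $\mathbb P_0$, the query $q_k$ is a function of $\theta_1,\dots,\theta_{k-1}$ and $\zeta_1,\dots,\zeta_{k-1}$.

Put $m_k=\|(S_d-S_k)q_k\|/\sigma$. According to the type of the query,

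$$\sigma^2m_k^2\le4\sum_{j>k}\langle a_j,q_k\rangle^2\qquad\text{or}\qquad\sigma^2m_k^2\le4\sum_{j>k}\langle f_j,q_k\rangle^2.$$

Let $k<j\le d$. Under $\mathbb P_0$, the vector $f_j$ is independent of $q_k$ and uniform on an orthonormal basis of $F_j$. Given $q_k$ and $w_1,\dots,w_{j-1}$, the vector $a_j$ is uniform on an orthonormal basis of $E_j$. So, given the query, the relevant sum has expectation at most $1/D$. In the same way, $\hat x$ does not depend on $w_d$ under $\mathbb P_0$. Thus

$$\mathbb E_0\,m_k^2\le\frac4{D\sigma^2}=576\,d^3,\qquad\mathbb E_0\langle a_d,\hat x\rangle^2\le\frac dD. \tag{6.6}$$

Let $L_k$ be the conditional likelihood ratio of the $k$-th observation under $\mathbb P$ with respect to $\mathbb P_0$. The two conditional laws are Gaussian with the same covariance $\sigma^2\Pi_k$. Their means lie in the range of $\Pi_k$ and differ by at most $\sigma m_k$. So the conditional $\mathbb P_0$-expectation of $L_k^2$ is at most $e^{m_k^2}$. Note that $m_k$ is determined by $\theta$ and the first $k-1$ observations.

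For positive constants $M_1,\dots,M_n$, let $\mathcal G_k$ be the event that $m_i\le M_i$ for all $i\le k$. Let $\mathcal E$ be any event determined by $\theta$ and the first $k$ observations. The Cauchy–Schwarz inequality and successive conditioning give

$$\mathbb P(\mathcal E\cap\mathcal G_k)=\mathbb E_0\big[L_1\cdots L_k\mathbf 1_{\mathcal G_k}\mathbf 1_{\mathcal E}\big]\le\Lambda_k\,\mathbb P_0(\mathcal E)^{1/2},\qquad\Lambda_k=\exp\Big(\frac12\sum_{i\le k}M_i^2\Big). \tag{6.7}$$

Choose recursively $M_{k+1}=240\,n\,d^{3/2}\Lambda_k$, starting from $\Lambda_0=1$. These constants do not depend on $D$ or on the method. By (6.6), (6.7) and Markov's inequality,

$$\mathbb P\big(\mathcal G_k\cap\{m_{k+1}>M_{k+1}\}\big)\le\frac1{10n}\qquad(0\le k<n).$$

Hence $\mathbb P(\mathcal G_n)\ge9/10$. One more application of (6.6) and (6.7) gives

$$\mathbb P\big(|\langle a_d,\hat x\rangle|>\tfrac14\big)\le\tfrac1{10}+4\Lambda_n\sqrt{d/D}.$$

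This proves (6.5) for large $D$.

**Step 4. Conclusion and scaling.** Increase $D$ so that (6.1) fails with probability at most $1/20$. With probability at least $3/4$ over $A$ and the seed, both (6.1) and $|\langle a_d,\hat x\rangle|\le\frac14$ hold. By Fubini's theorem and (6.4), there is a fixed $A$ satisfying (6.1) for which the method has residual at least $1/(4\sqrt d)$ with probability at least $3/4$.

Finally, let $t_0=R/(2\sqrt n)$. Multiply $C$, $Q$ and $z_0$ by $t_0$, and multiply $A$ and $B$ by $\bar\omega(t_0)/(4t_0)$. A method for the scaled problems is equivalent to a method for the original ones. By (6.2), the initial distance becomes at most $R$. By (6.3) and admissibility, the modulus becomes at most

$$\bar\omega(t_0)\min\{t/t_0,1\}\le\bar\omega(t).$$

The lower bound on the residual becomes

$$\frac{\bar\omega(t_0)}{16\sqrt d}\ge\frac{\bar\omega(R/\sqrt n)}{32\sqrt{2n}}\ge\frac{\bar\omega(R/\sqrt n)}{50\sqrt n}.\qquad□$$

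**Corollary 6.1.** *Let $\bar\omega$ be admissible, $R>0$ and $n\ge1$. Consider all consistent problems (1.1), in any dimension, with $\omega\le\bar\omega$, $z_0\in\Omega$ and $\operatorname{dist}(z_0,\Gamma)\le R$. Let $\mathcal R_n$ be the infimum, over $n$-product methods, of the worst expected residual on these problems. Then*

$$\frac1{70\sqrt n}\,\bar\omega\Big(\frac R{\sqrt n}\Big)\le\mathcal R_n\le\frac6{\sqrt n}\,\bar\omega\Big(\frac R{\sqrt n}\Big).$$

*Proof.* The lower bound follows from Theorem 6.1. For the upper bound, run $\lfloor n/2\rfloor$ iterations of Algorithm 3.1 with $\gamma\le R$. They produce $\bar z_m$ with $m\ge n/2$. By Theorem 3.1 and admissibility, its residual is at most $3\bar\omega(R/\sqrt m)/\sqrt m\le6\bar\omega(R/\sqrt n)/\sqrt n$. □

**Remark 6.1.** For constant $\bar\omega$, Theorem 6.1 says that the Frank–Wolfe order $\operatorname{diam}T(\Omega)/\sqrt n$ cannot be improved for constrained least squares, even with randomization and a preconditioner or mirror map designed for $\Omega$. The sets in the proof have diameters at most $2R$, so the main term in Theorem 5.1 also has the optimal order. These are worst-case statements, and the dimension in the proof grows very quickly with $n$. In a fixed dimension, or for a particular set, faster methods may exist.
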